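# The Number of Bids Needed for Decentralized Field Service Routing in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

A company that outsources $N$ service tasks would like to give each task to the contractor whose route it fits best, but the routes depend on commitments that the contractors keep private. A full combinatorial auction overcomes this difficulty with $2^N$ bids per contractor. Smaller auctions lose efficiency and may reward false bidding. This study determines how the number of bids, the loss and the gain from false bidding constrain one another. We assume Euclidean distances, a fixed number of risk-neutral contractors, bounded service times, and overtime that is costly but unlimited. Each contractor answers all requests for bids according to one set of commitments, true or false.

Scale the service area to one task per unit of area. Let $\varepsilon$ be the permitted excess cost per task, between $N^{-1/2}$ and a small constant, and let $\delta$ be the permitted gain per task. Up to an additive $O(\log N)$, the logarithm of the number of bids needed in the worst case is of order $1/\varepsilon^2$ when $\delta\ge\varepsilon$, of order $1/(\varepsilon\delta)$ when $N^{-1/2}\le\delta\le\varepsilon$, and of order $\sqrt N/\varepsilon$ when $\delta\le N^{-1/2}$. A randomized mechanism attains these bounds for arbitrary task locations. No adaptive randomized auction that asks for bids on bundles does better, even when the tasks form a square grid.

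In particular, for a fixed small $\varepsilon$, exact strategy-proofness in expectation takes $2^{\Theta(\sqrt N)}$ bids. With polynomially many bids, the smallest attainable gain from speculation is $\Theta(1/\log N)$ per task.

## 1. Introduction

The cost of sending a technician to a customer depends on where else the technician has to go that day. When field service is outsourced, the contractor has this information and the company does not. The company can ask what various bundles of tasks would cost. Each answer, however, requires solving a routing problem, and the contractor may find it profitable to answer falsely.

Avraham et al. (2017) formulate this situation as the Decentralized Field Service Routing Problem (DFSRP). The Vickrey–Clarke–Groves (VCG) mechanism solves it optimally and is strategy-proof, but it needs a bid for every bundle. The authors therefore auction small geographical clusters one after another. In their experiments the resulting cost is within a few percent of a central planner's. Their mechanisms are not strategy-proof. They expect speculation to lose its force in large markets and leave its effect for future study.

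In this paper, we ask how much of this compromise is unavoidable. How many bids are needed to approach the central planner's cost, and how many more to remove the incentive to speculate? We answer both questions for Euclidean distances, a fixed number of contractors and unlimited overtime. We first discuss the related work.

Gansterer and Hartl (2018) select a limited set of bundles for an auction among carriers, and Buer (2014) studies the corresponding choice of a bidder. Karels et al. (2020) develop an auction for collaborative vehicle routing. Gansterer et al. (2019) examine the cost of incentive compatibility in such auctions. These studies evaluate particular mechanisms, mainly by experiment.

Lagoudakis et al. (2005) prove a factor of two for sequential auctions that minimize the total travel of cooperating robots. Koenig et al. (2007) extend such auctions to small bundles. Their agents do not act strategically.

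Dobzinski (2011) and Dughmi and Vondrák (2011) prove that truthful auctions with polynomially many bids perform poorly for general submodular valuations. They build on the hidden-set arguments of Mirrokni et al. (2008), and so does our lower bound. Their valuations are designed freely, whereas ours must be the exact lengths of optimal tours in the plane. Their bounds do not carry over, and our upper bound shows that the plane behaves differently.

Huang and Kannan (2012) show that the exponential mechanism of McSherry and Talwar (2007) is truthful when it is combined with suitable payments. This mechanism draws an outcome with a probability that decreases exponentially in its cost. They leave its efficient implementation open in general. We use their allocation rule and show how to draw from it exactly for routing costs, using few bids.

To our knowledge, no matching bounds on the number of bids were known for this problem. The main contributions of this study are:

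1. A mechanism with a tunable loss and a tunable speculative gain. For a fixed loss per task, it is exactly strategy-proof in expectation with $2^{O(\sqrt N)}$ bids. It handles overtime and never pays a truthful contractor less than his cost.
2. A lower bound for all auctions that ask for bids on bundles. It matches the logarithm of the mechanism's number of bids up to a constant factor and an additive $O(\log N)$, over the range of parameters stated in Theorem 1.

Section 2 defines the model and states the theorem. Section 3 presents the mechanism, and Section 4 proves the lower bound. Section 5 discusses the limits of the result.

## 2. Problem Definition

### 2.1 Problem setting

The company has $N\ge2$ tasks and $K\ge 2$ contractors. The tasks and the contractors' depots are public and lie in a square. We choose the unit of length so that its side is $\sqrt N$. Traveling time and traveling cost both equal Euclidean distance.

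Task $i$ has service time $s_i\le s_{max}$, and $s(S)$ denotes the total service time of a bundle $S$. Working time costs $f_1\ge0$ per unit, and time beyond $L$ costs an additional $f_2\ge0$. Unlike Avraham et al. (2017), we place no hard limit on the working day. We write $\kappa=1+f_1+f_2$. All constants, including those in asymptotic notation, depend only on $K$, $f_1$, $f_2$ and $s_{max}$.

The private information of contractor $k$ is his *book*. It consists of a finite set $P_k$, containing his depot and the locations of his pre-committed tasks, together with the total service time of these tasks. The locations may be anywhere in the plane. We use the following notation:

- $F_k(S)$ – length of a shortest tour through $P_k\cup S$.
- $D_k(S)=F_k(S)-F_k(\emptyset)$ – distance added by $S$.
- $R_k\ge0$ – regular time left after serving the book alone.

The *bid* of contractor $k$ for $S$ is his added cost,

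$$c_k(S)=D_k(S)+f_1\big(D_k(S)+s(S)\big)+f_2\big(D_k(S)+s(S)-R_k\big)^+ . \tag{1}$$

Given $R_k$, the bid determines $D_k(S)$.

An *auction* is any randomized procedure that receives the numbers $R_k$, requests bids adaptively, and outputs payments and an allocation $A=(A_1,\dots,A_K)$ of all the tasks. It *uses $q$ bids* if the expected number of requests is at most $q$ for all books.

Each contractor chooses a book, true or false, and all his answers are computed from it. This is the usual value-query model, in which a bidding program is fixed before the auction starts. Contractors maximize their expected payment net of their true added cost.

### 2.2 Performance measures

The *price of decentralization* of an auction is at most $\varepsilon$ if, for all truthfully reported books, its expected total cost exceeds the central planner's optimum by at most $\varepsilon N$. For tasks on a grid the optimum is $\Omega(N)$. The same holds with high probability for uniformly random tasks (Beardwood et al., 1959). In these cases the relative gap is $O(\varepsilon)$.

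The *speculative gain* is at most $\delta$ if no contractor can raise his expected profit by more than $\delta N$ with a false book, whatever books the others use. When $\delta=0$, the auction is strategy-proof in expectation.

**Theorem 1.** *Let $N^{-1/2}\le\varepsilon\le1$ and $\delta\ge0$, and put*

$$\hat\delta=\min\{\varepsilon,\max\{\delta,N^{-1/2}\}\}.$$

*(a) For all tasks and depots in the square, there is an auction with price of decentralization at most $\varepsilon$ and speculative gain at most $\delta$ that uses $q$ bids, where*

$$\log q=O\Big(\frac1{\varepsilon\hat\delta}+\log N\Big).$$

*A truthful contractor never makes a loss in this auction.*

*(b) There is a constant $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $N$ is a perfect square, there is an instance with the tasks on a square grid in which every auction with these two guarantees has*

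$$\log (q+1)\ge\Omega\Big(\frac1{\varepsilon\hat\delta}\Big)-O(\log N).$$

*This holds even if the guarantees are required only for books with $O(N)$ locations.*

Table 1 lists the three cases.

**Table 1:** Order of $\log q$ in the worst case, up to an additive $O(\log N)$

| Permitted speculative gain | Order of $\log q$ |
|---|---|
| $\delta\ge\varepsilon$, or no incentive requirement | $1/\varepsilon^2$ |
| $N^{-1/2}\le\delta\le\varepsilon$ | $1/(\varepsilon\delta)$ |
| $0\le\delta\le N^{-1/2}$ | $\sqrt N/\varepsilon$ |

With polynomially many bids, the best price of decentralization is therefore $\Theta(1/\sqrt{\log N})$. If the price is instead held at a small constant, the best speculative gain is $\Theta(1/\log N)$.

The sequential auction of Avraham et al. (2017), with clusters of at most $n_{max}$ tasks, uses at most $KN2^{n_{max}}$ bids. For $n_{max}=o(N)$, its worst-case price is thus $\Omega(1/\sqrt{n_{max}+\log N})$, however the clusters are formed and ordered.

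## 3. The Solution Mechanism

The mechanism has two parameters: an integer $J$ with $1\le J\le\sqrt N$, and a number $\tau$ with $\Omega(N^{-1/2})\le\tau\le1$. We write $b=\sqrt N/(J\tau)$, so that $b\ge1$. The steps are as follows:

Step 1. Divide the tasks into a hierarchy of clusters.

Step 2. Draw random allocations for costs that are linear in distance.

Step 3. Correct the draws for overtime.

Step 4. Determine the winners and the payments.

### 3.1 A locality property of tours

Adding a point to a tour lengthens the optimum by at least zero and by at most twice the distance to a point already visited. We also need the following form of the patching argument of Karp (1977).

**Property 1.** *Let $Q$ be a closed rectangle, possibly degenerate, with perimeter $p$. Let $P$ be a finite set with a point in $Q$, and let $F(S)$ be the length of a shortest tour through $P\cup S$. If the finite sets $X,X'$ lie in $Q$ and $Y,Y'$ avoid its interior, then*

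$$|F(X\cup Y)+F(X'\cup Y')-F(X\cup Y')-F(X'\cup Y)|\le4p .$$

**Proof.** Take the part of an optimal tour for $X\cup Y$ that lies in the interior of $Q$, the part of an optimal tour for $X'\cup Y'$ that lies outside $Q$, and the boundary of $Q$. Together they contain $P\cup X\cup Y'$.

Both tours meet $Q$, so every piece has its ends on the boundary, unless the first tour lies entirely in the interior. In that case, join it to the boundary by a doubled segment, at a cost of at most $p/2$. The ends of the pieces are even in number and divide the boundary into arcs. Doubling the shorter of the two alternating sets of arcs costs at most $p/2$ and makes all degrees even.

Hence $F(X\cup Y')$ is at most the length of the two parts plus $2p$. Repeating this with the tours exchanged and adding gives one direction of the inequality. Exchanging $Y$ and $Y'$ gives the other. ■

### 3.2 The four steps

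#### Step 1 – Clustering

Divide the square into $J^2$ equal cells. The tasks assigned to a nonempty cell form a *top cluster* $C$, and $Q_C$ denotes the cell.

Every cluster with more than one task is split into two nonempty clusters $C_1,C_2$ by halving the longer side of its bounding rectangle. If all its tasks coincide, it is split arbitrarily. For a cluster below the top, $Q_C$ is its bounding rectangle. The perimeter $p_C$ of $Q_C$ shrinks by a factor of at least $4/3$ at each split.

Choose a task $a_C\in C$ as the *anchor* of each cluster, and define

$$g_{k,C}(S)=F_k(S\cup\{a_C\})-F_k(\{a_C\}),\qquad S\subseteq C .$$

Two bids determine this value. There is one exception: when $J=1$, the anchor of the top cluster is the contractor's depot, so that $g_{k,C}=D_k$.

For every split,

$$|g_{k,C}(S)-g_{k,C_1}(S\cap C_1)-g_{k,C_2}(S\cap C_2)|\le11p_C. \tag{2}$$

Indeed, let $F'(S)=F_k(S\cup\{a_{C_1},a_{C_2}\})$. The diameter of $Q_C$ is at most $p_C/2$, so $F_k(S\cup\{a_C\})-F'(S)\in[-2p_C,p_C]$. Thus $g_{k,C}(S)$ is within $3p_C$ of $F'(S)-F'(\emptyset)$. By Property 1, $F'(S)-F'(S\cap C_2)$ is within $4p_C$ of $g_{k,C_1}(S\cap C_1)$. Likewise, $F'(S\cap C_2)-F'(\emptyset)$ is within $4p_C$ of $g_{k,C_2}(S\cap C_2)$.

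Let $\tilde D_k(S)$ be the sum of $g_{k,C}(S\cap C)$ over the top clusters. Let $\tilde c_k$ be given by (1) with $\tilde D_k$ in place of $D_k$. Then

$$|\tilde c_k(S)-c_k(S)|\le\zeta,\qquad\text{where }\zeta=0\text{ if }J=1\text{ and }\zeta=O(J\sqrt N)\text{ otherwise.} \tag{3}$$

For $J>1$, note that a closed walk from the depot through all top anchors has length $O(J\sqrt N)$. Adding these anchors therefore changes any tour by at most that amount. Once they are present, add the sets $S\cap C$ one at a time. By Property 1, each addition costs $g_{k,C}(S\cap C)$ up to an error of $16\sqrt N/J$, and there are at most $J^2$ additions.

Finally, one task adds less than $3\sqrt N$ to any tour. With $M=\kappa(3\sqrt N+s_{max})$, we have $0\le\tilde c_k(S)\le M|S|$.

#### Step 2 – Drawing an allocation for linear costs

Let coefficients $\kappa_k\in[0,\kappa]$ and real numbers $\beta_{ki}$ be given. For an allocation $A$ of the tasks in a cluster $C$, put

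$$\Phi_C(A)=\sum_k\Big(\kappa_k\,g_{k,C}(A_k)+\sum_{i\in A_k}\beta_{ki}\Big).$$

Let $\Phi$ be the sum of $\Phi_C$ over the top clusters.

We draw an allocation of $C$ with probability proportional to $e^{-\Phi_C/\tau}$ by recursive rejection, in the spirit of Arratia and DeSalvo (2016). If $C$ is a single task, then $g_{k,C}=0$ and no bid is needed. Otherwise, draw allocations of $C_1$ and $C_2$ independently, and accept their union with probability

$$\exp\Big(-\frac{\Phi_C-\Phi_{C_1}-\Phi_{C_2}+11K\kappa p_C}{\tau}\Big). \tag{4}$$

After a rejection, draw both again. The top clusters are treated independently.

**Proposition 1.** *This procedure returns $A$ with probability exactly proportional to $e^{-\Phi(A)/\tau}$ and uses $Ne^{O(b)}$ bids.*

**Proof.** By (2), expression (4) lies between $e^{-22K\kappa p_C/\tau}$ and $1$. By induction, the probability of proposing and accepting an allocation is proportional to $e^{-\Phi_C/\tau}$. The expected number $q_C$ of bids satisfies

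$$q_C\le e^{22K\kappa p_C/\tau}(q_{C_1}+q_{C_2}+2K).$$

Since $p_{C_1},p_{C_2}\le\frac34p_C$, induction gives $q_C\le2K(|C|-1)e^{88K\kappa p_C/\tau}$. A top cluster has $p_C=4\sqrt N/J$. ■

#### Step 3 – Correcting for overtime

For $\theta\in[0,1]^K$, let

$$c_k^\theta(S)=\theta_k\tilde c_k(S)+(1-\theta_k)M|S| .$$

Let $\mu_\theta$ be the distribution on allocations that is proportional to $\exp(-\sum_kc_k^\theta(A_k)/\tau)$. Overtime couples all the clusters, so Step 2 does not apply to it directly. Write

$$\frac1\tau\sum_kc^\theta_k(A_k)=u(A)+\sum_kx_k(A)^+,\qquad x_k(A)=\frac{\theta_kf_2}{\tau}\big(\tilde D_k(A_k)+s(A_k)-R_k\big),$$

where $u$ collects the remaining terms. Replacing $R_k$ by $\min\{R_k,MN\}$ changes no cost, so we may assume that $|x_k|\le N^{O(1)}$.

For each $\lambda\in[0,1]^K$, the function $u+\lambda\cdot x$ equals a constant plus $\Phi/\tau$ for some $\Phi$ of the form treated in Step 2. A *trial* chooses $\lambda$ uniformly and draws $A$ with probability proportional to $e^{-u-\lambda\cdot x}$. It accepts $A$ with probability

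$$\exp\Big(-\sum_k(x_k^+-\lambda_kx_k)\Big)\le1.$$

Trials are repeated until one is accepted. Whatever the value of $\lambda$, an accepted allocation has distribution $\mu_\theta$. Given $\lambda$, the probability of acceptance is $Z/Z(\lambda)$, where

$$Z=\sum_Ae^{-u(A)-\sum_kx_k(A)^+},\qquad Z(\lambda)=\sum_Ae^{-u(A)-\lambda\cdot x(A)} .$$

**Proposition 2.** *Step 3 draws exactly from $\mu_\theta$ and uses $e^{O(b+\log N)}$ bids.*

**Proof.** The function $\log Z(\lambda)$ has Lipschitz constant $N^{O(1)}$. It is therefore within $1$ of its minimum on a set of volume $N^{-O(1)}$. By Proposition 1, it suffices to show that

$$\min_\lambda\log Z(\lambda)\le\log Z+O(b+\log N). \tag{5}$$

*Splicing two allocations.* Order the tasks cell by cell, and from left to right within each cell. Consider reassigning the tasks in an interval of this order. The resulting change in $\tilde D_k$ depends on the assignment of the other tasks by only $O(\sqrt N/J)$.

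To see this, note that the interval meets at most two top clusters partially. In each of them it occupies a vertical strip of the cell whose interior contains no other task. Adding a point of the strip to the tour costs $O(\sqrt N/J)$, and then Property 1 applies. It follows that the changes in $u$ and $x$ depend on the other tasks by only $O(b)$.

Given allocations $A$ and $A'$, switch the tasks from $A$ to $A'$ one at a time, in order. Let $y_i\in\mathbb R^K$ be the change in $x$ at task $i$. Its size is $O(b)$. The theorem of Hobby and Rice (1965) states that, for any $K$ integrable functions on an interval, at most $K$ cuts divide the interval into pieces that can be grouped into two sets on which each function has equal integrals. Apply it to the step functions defined by the $y_i$, and round the cuts to integers. This gives a union $V$ of at most $K+1$ intervals with

$$\sum_{i\in V}y_i=\tfrac12\big(x(A')-x(A)\big)+O(b).$$

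Let $B$ be obtained from $A$ by switching the tasks in $V$, and let $B'$ be obtained by switching the other tasks. Both switches involve $O(1)$ intervals. Hence $x(B)$ and $x(B')$ are within $O(b)$ of $\frac12(x(A)+x(A'))$, and

$$u(B)+u(B')=u(A)+u(A')+O(b).$$

The triple $(B,B',V)$ determines $(A,A')$, and $V$ has $N^{O(1)}$ possible values.

*Approximate convexity.* For $z\in\mathbb Z^K$, let $W(z)$ be the sum of $e^{-u(A)}$ over the allocations with $\lfloor x(A)\rfloor=z$. At most $N^{O(1)}$ of these weights are positive. Take $z,z'$ of positive weight and sum over the corresponding pairs $(A,A')$. We obtain

$$W(z)W(z')\le e^{O(b+\log N)}\max_{z''}W(z'')^2,$$

where $z''$ ranges over the points within $O(b)$ of $(z+z')/2$.

Let $\mathcal A=\{(z,t):W(z)>0,\ t\le\log W(z)\}$. We have shown that every midpoint of two points of $\mathcal A$ is within some $\Theta_0=O(b+\log N)$ of $\mathcal A$. Thus the distance from $\mathcal A$ is a midpoint-convex function up to an error of $\Theta_0$.

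We now argue as in Hyers and Ulam (1952). Suppose this distance is at most $d$ at the ends of a segment and has maximum $d'$ on the segment. The maximizer is the midpoint of one end and another point of the segment. Therefore $d'\le(d+d')/2+\Theta_0$, that is, $d'\le d+2\Theta_0$. By Carathéodory's theorem, the whole convex hull of $\mathcal A$ is within $2(K+1)\Theta_0$ of $\mathcal A$.

*Duality.* Since $\max_{\lambda\in[0,1]^K}\lambda\cdot z=\sum_kz_k^+$, the minimax theorem gives

$$\min_\lambda\max_z\big(\log W(z)-\lambda\cdot z\big)=\max_{(z,t)\in\operatorname{conv}\mathcal A}\Big(t-\sum_kz_k^+\Big)\le\max_z\Big(\log W(z)-\sum_kz_k^+\Big)+O(\Theta_0).$$

The left side is at least $\min_\lambda\log Z(\lambda)-O(\log N)$. The last maximum is at most $\log Z+O(1)$. This proves (5). ■

#### Step 4 – Determining winners and payments

Draw the allocation $A$ from $\mu_{(1,\dots,1)}$. For each contractor $k$, choose $\theta_k$ uniformly from $[0,1]$, set the other coordinates of $\theta$ to $1$, and draw an auxiliary allocation $A'$ from $\mu_\theta$. Contractor $k$ serves $A_k$ and is paid

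$$c_k(A_k)+\big(M|A'_k|-\tilde c_k(A'_k)\big). \tag{6}$$

We call the second term his *bonus*. Estimating a payment by one additional random run follows Archer et al. (2003).

### 3.3 Performance of the mechanism

**Proof of Theorem 1(a).** The bonus is nonnegative, so a truthful contractor never makes a loss.

The incentive argument is that of Huang and Kannan (2012). Fix $k$ and the books used by the others. For a function $c$ on bundles, let

$$\Psi(c)=\min_\mu\Big\{\mathbb E_\mu\Big[c(A_k)+\sum_{j\ne k}\tilde c_j(A_j)\Big]-\tau\,\mathrm{Ent}(\mu)\Big\},$$

where $\mathrm{Ent}$ denotes entropy. By the Gibbs variational principle, the minimizer is proportional to the exponential of $-1/\tau$ times the expression in square brackets. Moreover, $\Psi(c)$ is $-\tau$ times the logarithm of the normalizing sum.

Differentiating gives $\frac{d}{d\theta_k}\Psi(c_k^\theta)=\mathbb E_{\mu_\theta}[\tilde c_k(A_k)-M|A_k|]$. The expected bonus is therefore $\Psi(M|\cdot|)-\Psi(\tilde c_k)$, and this is the expected profit of a truthful contractor.

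Suppose that he uses a false book, with functions $c'_k$ and $\tilde c'_k$, and let $\mu'$ be the resulting distribution of allocations. By (3), his expected profit is at most

$$2\zeta+\mathbb E_{\mu'}[\tilde c'_k(A_k)-\tilde c_k(A_k)]-\Psi(\tilde c'_k)+\Psi(M|\cdot|).$$

The two middle terms add up to minus the objective that defines $\Psi(\tilde c_k)$, evaluated at $\mu'$. Their sum is thus at most $-\Psi(\tilde c_k)$. He gains at most $2\zeta$.

The entropy of a distribution on allocations is at most $N\ln K$. The variational principle and (3) therefore bound the expected excess cost by $\tau N\ln K+2K\zeta$.

Choose $\tau=\varepsilon/(2\ln K)$ and $J=\max\{1,\lfloor\omega_1\hat\delta\sqrt N\rfloor\}$, where the constant $\omega_1\le1$ is small enough that $4K\zeta\le\hat\delta N$. The excess cost is then at most $\varepsilon N$. If $J=1$, the gain is zero. If $J>1$, then $\hat\delta>N^{-1/2}$, so $\hat\delta\le\delta$ and the gain is at most $\delta N$. Finally, $b=O(1/(\varepsilon\hat\delta))$, and Step 3 is run $K+1$ times. ■

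Note that the payments are moderate in expectation. The value $\Psi(M|\cdot|)$ is at most the optimal added cost without contractor $k$, plus $K\zeta$. The value $\Psi(\tilde c_k)$ is at least the optimal added cost with him, minus $K\zeta+\tau N\ln K$. His expected profit thus exceeds his VCG profit by at most $\varepsilon N$.

## 4. Lower Bound on the Number of Bids

We construct books that can be toured in two almost equally short ways near a group of tasks. The second way makes some tasks cheaper and others dearer, according to a hidden random pattern. It is worth using only for a bundle that agrees unusually well with the whole pattern, so an auction with few bids does not detect it. The contractor can nevertheless exploit it by reporting a book in which the pattern is visible.

The two ways of touring are inspired by the chains of Papadimitriou (1977). To certify optimality we assign radii to the points, as in the necklace condition studied by Edelsbrunner et al. (1989).

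### 4.1 Problem instances

Let $N=m^2$ and $r=10^{-3}$. The *sites* are the points $o_{ij}=(100i,100j)$ with $0\le i\le m+1$ and $-m\le j\le m+1$. There is a task at $o_{ij}+(r,0)$ for $1\le i,j\le m$, and all depots are at $o_{00}$. The tasks and depots lie in a square of side $101m$, so lengths in this section are $101$ times those of Section 2.

The company's tasks need no service time, and each book has service time $L$. Thus $R_k=0$ and $c_k=\kappa D_k$. We measure money in units of $\kappa$. An auction as in Theorem 1 then has expected excess cost at most $101\varepsilon N$, and a false book gains at most $\Delta=101\delta N$.

Fix integers $1\le w\le h\le m/4$ and put $n=wh$. Tile the task grid with *groups* of $h$ columns and $w$ rows, ignoring incomplete groups. The groups contain $N'\ge N/2$ tasks. Two groups belong to the same *family* if their horizontal positions in the tiling agree modulo $2$ and their vertical positions agree modulo $\lceil3h/w\rceil$. There are at most $8h/w$ families.

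For a given family, we build a graph $\Gamma$ on points of $\mathbb Z^2$. Its vertices, slightly displaced, will form a book. We also allow the empty family.

**Rings.** For each group in the family, take its lower left site as the origin. Its *ring* is the boundary of the comb formed by the square

$$[-30,100h-30]\times[-100h-30,-30]$$

and the $h$ teeth

$$[100i,100i+40]\times[-30,100w-60],\qquad 0\le i<h .$$

The sites of the group lie on the left sides of the teeth, and no other site lies on the ring. Different rings are at least $100h$ apart.

Place *ring points* $v_0,v_1,\dots$ at intervals of $5$, clockwise from the upper left corner of the square. Convex corners and sites have indices divisible by $4$. Reflex corners have indices equal to $2$ modulo $4$. Consecutive ring points are joined by *ring edges*. The edges $v_{2j}v_{2j+1}$ are called *even*, and the others *odd*. All remaining edges of $\Gamma$ are called *fixed*.

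**Links.** Join $v_{2j}$ to $v_{2j+3}$ by a *link*, outside the ring for even $j$ and inside for odd $j$. A link consists of an edge of length $3$, a path of unit lattice steps, and another edge of length $3$. Up to rotation and reflection, it has one of two shapes:

- On a straight side, with ends $(0,0)$ and $(0,15)$, the path runs through $(3,0)$, $(4,0)$, $(4,15)$, $(3,15)$.
- If $v_{2j+2}$ is a corner, placed at $(0,0)$, the ends are $(10,0)$ and $(0,5)$, and the path runs through $(10,3)$, $(10,5)$, $(3,5)$.

The indices of the corners ensure that the second shape always lies within the right angle.

**The other sites.** Put a node at $o+(-1,3)$ for every site $o$ that is not on a ring. Connect the nodes outside all rings by a spanning tree of horizontal and vertical segments between neighboring nodes. Do the same inside each ring. Add to every node a downward segment of length $4$.

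The lattice points at maximum-norm distance exactly $1$ from one of these trees form a cycle of unit steps. This cycle passes vertically through each of the tree's sites and stays more than $20$ away from every ring. Add these cycles to $\Gamma$.

**Connections.** In the coordinates of a ring, the outer cycle, an outer link, an inner link and the inner cycle pass vertically through the line $y=-97$ at $x=-100,-34,-26,-2$, respectively. Delete these four points. At each of the heights $-98$ and $-96$, add paths of unit steps from $x=-100$ to $x=-34$ and from $x=-26$ to $x=-2$.

The graph $\Gamma$ has $O(N)$ vertices, including all sites. It has the following three properties.

**(G1)** A ring point has two ring edges and one fixed edge. Every other vertex has two fixed edges. Give ring points the radius $\rho=5/2$ and all other vertices the radius $\rho=1/2$. Adjacent vertices $v,v'$ are at distance exactly $\rho_v+\rho_{v'}$. Nonadjacent vertices are at distance at least $\frac43(\rho_v+\rho_{v'})$, since their distance is at least $\sqrt2$, $4$ or $5\sqrt2$ when zero, one or two of them are ring points.

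**(G2)** The fixed edges and the even edges form a Hamiltonian cycle $H_0$. Indeed, a link followed by an even edge leads from $v_{2j}$ to $v_{2j+2}$, and each connection merges two cycles. *Switching* a ring means replacing its even edges by its odd edges. This splits off one additional cycle, which contains the inner links. Any even edge of the ring joins this cycle to the rest.

**(G3)** There is an absolute constant $C_0\ge1$ such that the following holds for any two ring points at distance $d$. If they are on the same ring, an arc of at most $C_0wd$ ring edges joins them. If they are on different rings, the two rings have at most $C_0wd$ edges in total.

For the first claim in (G3), project the teeth down onto the square. The two projections are joined along the boundary of the square by a path of length at most $2d$. This path meets $O(d)$ teeth, each with $O(w)$ edges. For the second claim, a ring has $O(wh)$ edges and $d\ge100h$.

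### 4.2 The bids of the contractors

Set

$$\alpha=\frac r{C_0w},\qquad\nu=\frac{r\alpha}5=\frac{\nu_0}w,\qquad\gamma=\frac1{100K},$$

where $\nu_0=r^2/(5C_0)$. We assume that $h\ge11/(\gamma\nu_0)$, so that $\gamma\nu n\ge11$.

Inserting the task of a site $o$ into an edge from $o$ to $o+(t,-5)$ costs

$$\varphi(t)=r+\sqrt{25+(r-t)^2}-\sqrt{25+t^2}.$$

Put $a=\varphi(0)$. For $|t|\le r$, we have $0<\varphi(t)<2r$ and $-r/5\le\varphi'(t)\le-r/6$.

Give each task $i$ in a group an independent random sign $\sigma_i$, and put $\xi_i=a-\varphi(\sigma_i\alpha)$. Then $\xi_i$ has the sign $\sigma_i$, and $\frac56\nu\le|\xi_i|\le\nu$. Choose the probability $\pi$ of a positive sign so that $\mathbb E\xi_i=0$. This gives $\pi\in[\frac5{11},\frac6{11}]$. For two independent copies $\xi,\xi'$,

$$\mathbb E\,\xi^+\ge\tfrac5{11}\cdot\tfrac56\nu\ge\frac\nu3,\qquad\mathbb E\max\{\xi,\xi'\}\ge\pi(1-\pi)\cdot\tfrac53\nu\ge\frac\nu3. \tag{7}$$

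For tasks outside the groups, let $\xi_i=0$. We write $\xi(S)=\sum_{i\in S}\xi_i$. Let $U$ be the set of tasks in the chosen family. The vertices of $\Gamma$ are displaced as follows.

- **For a task $i\notin U$,** move its site from $o$ to $o-(t,0)$, with $|t|\le r$. Inserting the task into either incident edge then costs $r+t+\sqrt{1+r^2}-\sqrt{1+t^2}$. This takes every value in $[0,2r]$. Choose $t$ so that the cost is $a-\xi_i/2$.
- **For a task $i\in U$,** move the ring point $o-(0,5)$ horizontally by $\sigma_i\alpha$, and move the ring point $o+(0,10)$ upward by $\gamma\nu/2$.

For $i\in U$, insertion costs $a$ in the even edge at its site, $a-\xi_i$ in the odd edge, and $2r$ in the fixed edge. The first of the two moves lengthens an even edge and an odd edge equally. The second lengthens an odd edge and shortens an even edge, each by $\gamma\nu/2$. Switching a ring therefore adds $\gamma\nu n$ to the length.

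Let $P$ be the displaced vertex set. Let $H$ be obtained from $H_0$ by switching any set of rings. Denote by $\ell_H(S)$ the length of $H$ after each task of $S$ is inserted into the cheaper edge of $H$ at its site. Then

$$\ell_H(S)-\ell_{H_0}(\emptyset)=D^0(S)+\sum_{G\text{ switched}}\big(\gamma\nu n-\xi(S\cap G)\big), \tag{8}$$

where $G$ ranges over the groups whose rings are switched, and

$$D^0(S)=a|S|-\tfrac12\xi(S\setminus U).$$

Bids are exact real numbers, so even a tiny dependence on the signs could reveal them. The next proposition allows us to rule this out.

**Proposition 3.** *Every tour through $P\cup S$ has length at least $\min_H\ell_H(S)$.*

**Proof.** Cut the tour at the points of $P$ into *legs*. A leg is *regular* if its ends are adjacent in $\Gamma$ and any task that it carries has one of these ends as its site. A regular leg carries at most one task. The *excess* of a leg from $v$ to $v'$ is its length minus $\rho_v+\rho_{v'}$. The length of the tour is $2\sum_v\rho_v$ plus the total excess.

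*Irregular legs are expensive.* If the ends of a leg are not adjacent, its length is at least $\frac43(\rho_v+\rho_{v'})-2r$ by (G1). If it carries a task whose site is neither end, then (G1) bounds its length from below by

$$\rho_v+\rho_{v'}+1-4r\ \ge\ \tfrac65(\rho_v+\rho_{v'})-4r.$$

In both cases the length is at least $\frac87(\rho_v+\rho_{v'})>1$, and the excess is at least one eighth of the length.

Let $\Lambda$ be the total length of the irregular legs. There are at most $\Lambda$ such legs. Since tasks are at least $100$ apart, they carry at most $\Lambda$ tasks.

*The tour is close to some $H$.* Let $E$ be the set of edges of $\Gamma$ that correspond to regular legs. Every fixed edge has an end of degree two in $\Gamma$. Each fixed edge missing from $E$ can thus be charged to a distinct end of an irregular leg, so at most $2\Lambda$ are missing.

Let $X$ be the multigraph formed by the missing fixed edges and the irregular legs, each leg being regarded as one edge. Before displacement, its total length is at most $6\Lambda+(1+2r)\Lambda\le8\Lambda$. Let $Y$ be the set of ring edges on which $E$ and $H_0$ differ. The tour and $H_0$ both have even degrees, so $X$ and $Y$ have the same vertices of odd degree. The multigraph $X$ contains edge-disjoint paths that pair these vertices. The distances within the pairs therefore add up to at most $8\Lambda$.

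Leave a ring unswitched if one of its points is paired with a point of another ring. On any other ring, add to $Y$, modulo $2$, the arcs that (G3) provides for its pairs. The result has even degrees, so it is either empty or the whole ring. Switch the ring in the latter case. This defines $H$. By (G3), $E$ and $H$ differ on at most $8C_0w\Lambda$ ring edges.

*Comparing the lengths.* The value $\ell_H(S)$ is $2\sum_v\rho_v$ plus the changes in the lengths of the edges of $H$ due to displacement, plus the insertion costs. The regular legs contribute the same kinds of terms for $E$. The discrepancies are bounded as follows:

- Each missing fixed edge accounts for at most $2r$.
- Each task on an irregular leg accounts for at most $2r$.
- Each ring edge on which $E$ and $H$ differ accounts for at most $2\alpha$ through its length. If it carries a task, the insertion cost falls short of the task's cost in $H$ by at most $\nu\le\alpha$.

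A task carried by an edge of $E\cap H$ costs at least as much as it does in $\ell_H(S)$. Hence the length of the tour minus $\ell_H(S)$ is at least

$$\frac\Lambda8-4r\Lambda-2r\Lambda-8C_0w\Lambda\cdot3\alpha=\Big(\frac18-30r\Big)\Lambda\ge0.\qquad■$$

By Proposition 3, (8) and (G2), the shortest tour through $P$ alone has length $\ell_{H_0}(\emptyset)$.

The book built from the empty family is called *plain*. Its added distance is exactly

$$D^p(S)=a|S|-\tfrac12\xi(S).$$

This remains true if some of the $\xi_i$ are replaced by zero. In particular, $D^0$ is the added distance of a plain book.

The book built from a nonempty family is called *flexible*. Its added distance $D^f$ satisfies

$$D^0(S)-\nu N\le D^f(S)\le D^0(S), \tag{9}$$

$$D^f(S)=D^0(S)\quad\text{if }\xi(S\cap G)\le\gamma\nu n\text{ for every group }G\text{ of the family}, \tag{10}$$

$$D^f(S)\le D^0(S)-\xi(S\cap U)+2\gamma\nu|U|. \tag{11}$$

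Statements (9) and (10) follow from (8) and Proposition 3. For (11), switch all rings, and reconnect each additional cycle by doubling an even edge. This costs at most $11\le\gamma\nu n$ per ring.

### 4.3 Results

Consider an auction that uses $q$ bids, and put

$$\eta=(q+1)N e^{-\gamma^2n/2}.$$

Fix a family, a contractor, his values $\xi_i$ outside $U$, and the books of the others. Run the auction twice with the same random choices. In the first run he uses the plain book with added distance $D^0$ and receives a bundle $S^0$. In the second he uses the flexible book, with random signs on $U$, and receives $S^f$.

**Property 2.** *With probability at least $1-\eta$, the two runs coincide and $D^f(S^f)=D^0(S^0)$.*

**Proof.** The first run is independent of the signs on $U$. By Hoeffding's inequality, a given bundle violates the condition in (10) with probability at most $Ne^{-\gamma^2n/2}$. Apply a union bound to $S^0$ and to the bundles requested in the first run. If none of them violates the condition, the second run receives the same answers throughout. ■

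The first consequence does not involve incentives.

**Proposition 4.** *If $h=w$, there are books for which the expected excess cost is at least $(\frac1{50}-\eta)\nu N$.*

**Proof.** There are at most eight families, so one of them has $|U|\ge N/16$. Give contractor 1 its flexible book, with $\xi_i=0$ outside $U$. Give the others plain books with $\xi=0$. By Property 2 and (9), the expected added cost of the auction is at least $aN-\eta\nu N$.

The central planner can give contractor 1 the tasks with $\xi_i>0$, and give the rest to another contractor. By (7) and (11), the expected added cost is at most $aN-(\frac13-\frac1{100})\nu|U|$. The claim holds on average over the signs, and hence for some choice of them. ■

The second consequence is that an auction that limits speculation cannot use even the patterns that it sees.

**Proposition 5.** *If a false book gains at most $\Delta$, there are plain books for which the expected excess cost is at least*

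$$\frac{\nu N}{15}-16K\frac hw(\eta\nu N+\Delta).$$

**Proof.** Give each contractor $k$ a plain book with independent values $\xi_{ki}$, and let $A$ be the resulting allocation. Fix $k$ and a family, and omit the index $k$ from $\xi$. Consider the flexible book with the same signs, and let $T=D^p-D^f$.

Neither of these two books gains more than $\Delta$ by imitating the other. Adding the two inequalities cancels the payments and gives

$$\mathbb E\,T(A_k)\le\mathbb E\,T(S^f)+2\Delta .$$

Recall that $D^p(S)=D^0(S)-\frac12\xi(S\cap U)$. By (11),

$$T(A_k)\ge\tfrac12\xi(A_k\cap U)-2\gamma\nu|U|.$$

By (9), $T\le\frac32\nu N$ always. On the event of Property 2, $T(S^f)=-\frac12\xi(S^0\cap U)$. The latter variable has mean zero, because $S^0$ is independent of the signs on $U$, and its absolute value is at most $\frac12\nu N$. Thus $\mathbb E\,T(S^f)\le2\eta\nu N$, and

$$\mathbb E\,\xi(A_k\cap U)\le4\gamma\nu|U|+4\eta\nu N+4\Delta .$$

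Summing over all families and contractors gives

$$\mathbb E\sum_k\sum_{i\in A_k}\xi_{ki}\le\frac{\nu N'}{25}+32K\frac hw(\eta\nu N+\Delta).$$

Plain books have additive costs. The central planner therefore gives each task to a contractor with the largest $\xi_{ki}$. By (7), the corresponding sum for this allocation has expectation at least $\nu N'/3$. The excess cost is half the difference between the two sums. Since $N'\ge N/2$, the claim follows. ■

**Proof of Theorem 1(b).** Let $\omega_2=\nu_0/(10^5K)$, and choose

$$w=\lfloor\omega_2/\varepsilon\rfloor,\qquad h=\lfloor\omega_2/\hat\delta\rfloor .$$

Take $\varepsilon_0$ small enough that $w\ge11/(\gamma\nu_0)$. Since $N^{-1/2}\le\hat\delta\le\varepsilon$, we have $w\le h\le m/4$. The expected excess cost is at most

$$101\varepsilon N\le101\omega_2N/w\le\nu N/100 .$$

If $\delta\ge\varepsilon$, then $h=w$, and Proposition 4 gives $\eta\ge1/100$.

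If $\delta<\varepsilon$, then $\delta\le\hat\delta$, so $\frac hw\Delta\le101\omega_2N/w$. Because $101\omega_2(1+16K)\le\nu_0/30$, Proposition 5 gives $16K\frac hw\eta\ge1/30$.

In both cases $\eta\ge1/(480K\sqrt N)$. By the definition of $\eta$,

$$\ln(q+1)\ge\tfrac12\gamma^2wh-O(\log N),$$

and $wh\ge\omega_2^2/(4\varepsilon\hat\delta)$. ■

## 5. Conclusions and future research

For Euclidean distances, a fixed number of contractors and unlimited overtime, efficiency and resistance to speculation can be obtained together with far fewer bids than the VCG mechanism requires. The reason is that tasks inside a region interact with those outside only to the extent of the region's perimeter. The lower bound shows that this interaction cannot be neglected. In the worst case, the speculative gain per task of a nearly efficient auction with polynomially many bids can be made to vanish as $N$ grows, but only at the rate $1/\log N$.

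The results are asymptotic. The constants in the mechanism are large, and $\varepsilon_0$ is very small, so the theorem gives no numerical guarantee for instances with a few dozen tasks. The mechanism asks for no pre-committed location, but we prove no formal bound on what the bids reveal. It also relies on each contractor fixing his book before the requests begin.

Several questions remain open. The lower bound is proved for tasks on a grid, and it would be interesting to obtain it for uniformly random tasks. It does not cover procedures in which the company posts rewards and the contractors choose their own bundles, as in the sequential negotiation of Avraham et al. (2017). Such procedures might need far fewer interactions. Finally, a hard limit on the working day and a number of contractors that grows with $N$ both require further ideas.
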